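# Existential quantifiers on coherent sets of gambles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitions of a possibility space induce existential quantifiers on its coherent sets of gambles. In this paper we ask which other existential quantifiers there are. We show that, on an arbitrary possibility space, every such quantifier either is *laminar*, that is, generated by gambles no two of which cross, or agrees up to boundary gambles with restriction to a linear subspace. The second case occurs exactly when three sets supported by the quantifier are compatible in pairs but not jointly. For quantifiers on strictly desirable sets the agreement is exact. We also show that a quantifier which commutes with arbitrary intersections and separates four possible worlds is extraction relative to a partition, up to a non-negative weight. Three worlds are not enough.

## 1. Introduction and Overview

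Kohlas, Casanova and Zaffalon (2021a) showed that the coherent sets of gambles on a set $\Omega$, together with the set of all gambles, form an information algebra (see Kohlas, 2003). They model a question by a partition of $\Omega$. The operator that extracts the information about a question is then an *existential quantifier*, and it commutes with intersections.

The axioms of an information algebra, however, do not mention partitions of $\Omega$. Once combination is fixed, any existential quantifier is a candidate for a question. So which questions can be put to a coherent set of gambles, and what singles out the partitions among them?

For the algebra of all subsets of $\Omega$ the answer is classical: every existential quantifier is saturation with respect to a partition. Quantifiers are represented by equivalence relations also on Boolean algebras (Halmos, 1962), on distributive lattices (Cignoli, 1991) and in commutative information algebras (Kohlas and Schmid, 2020). For gambles, Kohlas, Casanova and Zaffalon (2021b) represent the operators of partitions of $\Omega$ by partitions of the maximal coherent sets. These results do not say which quantifiers exist on the lattice of coherent sets.

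Related rigidity results are known in convex geometry. Meyer and Kay (1973) recover the linear structure of a space of dimension greater than one from its convex sets. Gruber (1991) and Schneider (2008) determine the endomorphisms of the lattices of convex bodies and of closed convex cones in finite dimension. An existential quantifier, in contrast, need preserve neither meets nor joins, and our spaces may have infinite dimension.

Our main result, Theorem 7, is a dichotomy that uses only the quantifier axioms. A question is either *laminar*, like "what is the median of this variable?", or it is, up to boundary gambles, of the form "which gambles of this linear subspace are desirable?". Theorem 11 and Corollary 13 then give a converse to the results of Kohlas, Casanova and Zaffalon (2021a). Once four worlds are separated, the two properties they establish force a partition, up to a weight.

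Section 2 contains preliminaries, and Section 3 constructs the two families of quantifiers. The dichotomy is stated in Section 4. Section 5 treats strictly desirable sets, and Section 6 the quantifiers that commute with intersections. Proofs are in the Appendix.

## 2. Desirability

Let $\Omega$ be any set with at least two elements. We write $\mathcal L$ for the space of *gambles*, the bounded real functions on $\Omega$, with the supremum norm $\|\cdot\|$. Let $\mathcal L^+:=\{f\in\mathcal L: f\ge0,\ f\ne0\}$.

**Definition 1 (Coherent set of gambles).** A set $\mathcal D\subseteq\mathcal L$ is *coherent* if it includes $\mathcal L^+$, does not contain $0$, and is closed under sums and positive multiples (see Walley, 1991).

Let $\Phi$ consist of the coherent sets and $\mathcal L$. Let $\mathcal C(\mathcal K)$ be the smallest element of $\Phi$ that includes $\mathcal K$. *Combination* is defined by $\mathcal D_1\cdot\mathcal D_2:=\mathcal C(\mathcal D_1\cup\mathcal D_2)$. Sets of gambles, or single gambles, are *compatible* if they lie in a common coherent set.

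We call a gamble *mixed* if it takes a strictly positive and a strictly negative value. A coherent set consists of $\mathcal L^+$ and mixed gambles. For mixed $f$, the set
$$\mathcal C(f)=\{g\neq0: g\ge\lambda f\text{ for some }\lambda\ge0\}$$
is coherent. For mixed $f,g$ we write $f\preceq g$ if $g\ge\lambda f$ for some $\lambda>0$.

The set $\mathcal D_1\cup\mathcal D_2\cup(\mathcal D_1+\mathcal D_2)$ is coherent unless it contains $0$. Hence, for coherent $\mathcal D_1,\mathcal D_2$,
$$\mathcal D_1\cdot\mathcal D_2=\mathcal L\iff\text{some mixed }f\in\mathcal D_1\text{ has }-f\in\mathcal D_2.\tag{1}$$
In particular, for $\mathcal D\in\Phi$ and mixed $g$,
$$g\in\mathcal D\iff\mathcal D\cdot\mathcal C(-g)=\mathcal L.\tag{2}$$

Finally, define
$$\iota(\mathcal D):=\mathcal L^+\cup\{f+\delta: f\in\mathcal D,\ \delta>0\}.$$
This operator removes the mixed gambles on the boundary of $\mathcal D$ and leaves the lower prevision of $\mathcal D$ unchanged. A coherent set is *strictly desirable* if $\iota(\mathcal D)=\mathcal D$.

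## 3. Structure of Questions

**Definition 2 (Existential quantifier).** A map $\epsilon:\Phi\to\Phi$ is an *existential quantifier*, or simply a *quantifier*, if for all $\mathcal D,\mathcal D_1,\mathcal D_2\in\Phi$:

- **E1.** $\epsilon(\mathcal L)=\mathcal L$;
- **E2.** $\epsilon(\mathcal D)\subseteq\mathcal D$;
- **E3.** $\epsilon(\epsilon(\mathcal D_1)\cdot\mathcal D_2)=\epsilon(\mathcal D_1)\cdot\epsilon(\mathcal D_2)$.

A set $\mathcal D\in\Phi$ is *supported* by $\epsilon$ if $\epsilon(\mathcal D)=\mathcal D$.

The basic example is $\epsilon_x(\mathcal D):=\mathcal C(\mathcal D\cap\mathcal L_x)$, where $\mathcal L_x$ is the space of gambles constant on the blocks of a partition $\mathcal P_x$. To find others, we describe quantifiers by relations between single gambles.

**Definition 3 (Entailment).** A relation $\sqsubset$ between mixed gambles is an *entailment* if $f\sqsubset g$ implies:

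- **R1.** $f\preceq g$;
- **R2.** $-g\sqsubset-f$;
- **R3.** $f\sqsubset h\sqsubset g$ for some $h$.

We then put $\epsilon_\sqsubset(\mathcal L):=\mathcal L$ and, for coherent $\mathcal D$,
$$\epsilon_\sqsubset(\mathcal D):=\mathcal L^+\cup\bigcup\{\mathcal C(g): f\sqsubset g\text{ for some }f\in\mathcal D\}.$$

These conditions are modelled on strong inclusion in proximity spaces.

**Proposition 4.**

1. *Let $\epsilon$ be a quantifier. For mixed $f,g$, write $f\lhd g$ if $g\in\epsilon(\mathcal C(f))$. Then $\lhd$ is an entailment. For coherent $\mathcal D$ and mixed $g$, we have $g\in\epsilon(\mathcal D)$ if and only if $f\lhd g$ for some $f\in\mathcal D$.*
2. *If $\sqsubset$ is an entailment and every set $\epsilon_\sqsubset(\mathcal D)$ is closed under sums, then $\epsilon_\sqsubset$ is a quantifier.*

**Definition 5 (Crossing gambles, lamination).** Two gambles $f,g$ *cross on* $A\subseteq\Omega$ if, for every real pair $(a,b)\ne(0,0)$, the gamble $af+bg$ takes a strictly positive value on $A$. They *cross* if they cross on $\Omega$. A *lamination* is a set $T=-T$ of mixed gambles no two of which cross.

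So $f$ and $g$ cross when all four pairs $\pm f,\pm g$ are compatible. The questions "is $f$ desirable?" and "is $g$ desirable?" are then logically independent.

**Proposition 6.** *The following maps are quantifiers:*

1. *$\epsilon_V(\mathcal D):=\mathcal C(\mathcal D\cap V)$, for any linear subspace $V\subseteq\mathcal L$;*
2. *$\epsilon_\sqsubset$, for any entailment $\sqsubset\ \subseteq T\times T$, where $T$ is a lamination;*
3. *$\iota$, and $\mathcal D\mapsto\iota(\mathcal D)\cup\epsilon(\mathcal D)$ for any quantifier $\epsilon$.*

Item 1 is implicit in Casanova, Kohlas and Zaffalon (2021), whose verification of E3 uses only that the measurable gambles form a linear space.

We call the quantifiers of item 2 *laminar*. The simplest choice of $\sqsubset$ is equality on $T$. For example, let $X$ be a real variable on $\Omega$. The mixed gambles among $\pm(\mathbb 1_{\{X\le t\}}-\frac12)$, $t\in\mathbb R$, form a lamination, and the corresponding quantifier extracts the information about the median of $X$. Nested families of this kind are familiar from betweenness preferences (Dekel, 1986) and from the elicitation of statistics (Lambert, Pennock and Shoham, 2008). A lamination may also branch, as in Example 12.

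## 4. Laminar and Linear Questions

We can now state the main result.

**Theorem 7.** *For a quantifier $\epsilon$ on $\Phi$, the following are equivalent:*

1. *$\epsilon$ is not laminar;*
2. *there are three sets supported by $\epsilon$ that are pairwise compatible but not jointly compatible;*
3. *there is a linear subspace $V\subseteq\mathcal L$, containing two crossing gambles, such that*
$$\iota(\epsilon_V(\mathcal D))\subseteq\epsilon(\mathcal D)\subseteq\epsilon_V(\mathcal D)\qquad\text{for all }\mathcal D\in\Phi.\tag{3}$$

A single incompatible triple as in item 2 therefore forces linearity everywhere: $\epsilon(\mathcal D)$ and $\mathcal C(\mathcal D\cap V)$ have the same lower prevision for every coherent $\mathcal D$.

The inclusions (3) cannot in general be replaced by an equality $\epsilon=\epsilon_V$. If $\Omega$ has at least three elements, all quantifiers in item 3 of Proposition 6 satisfy item 3 of the theorem with $V=\mathcal L$. But $\iota$ is not of the form $\epsilon_V$, since it retains some mixed gambles and supports no set $\mathcal C(v)$ with $v$ mixed.

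This example also shows the main difficulty of the proof. The space $V$ cannot be read off from supported sets of the form $\mathcal C(v)$, because there may be none. Moreover, $\mathcal C(f)$ determines $f$ only up to scale, so relations $f\lhd g$ cannot simply be added. We use crossing pairs to fix the scales, and obtain the elements of $V$ as averages along chains of the relation $\lhd$.

If extraction consists in restricting attention to a fixed set of gambles, the dichotomy is exact.

**Proposition 8.** *Let $\mathcal K$ be a set of mixed gambles closed under positive multiples. The map that fixes $\mathcal L$ and sends each coherent $\mathcal D$ to $\mathcal C(\mathcal D\cap\mathcal K)$ is a quantifier if and only if $\mathcal K$ is a lamination or the set of all mixed gambles of a linear subspace. In that case $\mathcal K$ is the set of mixed $v$ for which $\mathcal C(v)$ is supported.*

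## 5. Strictly Desirable Sets

Let $\Phi^+$ consist of the strictly desirable sets and $\mathcal L$. It is closed under combination, because $\iota$ is a quantifier. So Definition 2 makes sense for maps $\Phi^+\to\Phi^+$. Here too the dichotomy is exact.

**Theorem 9.** *Every existential quantifier on $\Phi^+$ is the restriction either of a laminar quantifier or of $\epsilon_V$, where $V$ is a linear subspace containing a gamble with strictly positive infimum. Conversely, every such $\epsilon_V$ restricts to a quantifier on $\Phi^+$.*

The algebra $\Phi^+$ is isomorphic to that of coherent lower previsions (Casanova, Kohlas and Zaffalon, 2021). Thus every non-laminar quantifier on lower previsions is restriction to a linear space of gambles, followed by natural extension.

## 6. Lattice Extractors

**Definition 10 (Lattice quantifier).** A quantifier $\epsilon$ is a *lattice quantifier* if $\epsilon(\bigcap_j\mathcal D_j)=\bigcap_j\epsilon(\mathcal D_j)$ for every family $(\mathcal D_j)$ in $\Phi$.

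Given a partition $\mathcal P_x$ and a gamble $\rho\ge0$, let $\mathcal L_{x,\rho}$ be the space of all bounded functions $\rho\varphi$, where $\varphi:\Omega\to\mathbb R$ is constant on the blocks of $\mathcal P_x$. We write $\epsilon_{x,\rho}$ for $\epsilon_V$ with $V=\mathcal L_{x,\rho}$ and call it a *weighted partition operator*. It extracts what is believed about $x$ after updating with the likelihood $\rho$.

For $\omega\in\Omega$, let $\mathcal D_\omega:=\mathcal L^+\cup\{f: f(\omega)>0\}$. We say that $\epsilon$ *separates* the worlds $\omega_1,\dots,\omega_n$ if the sets $\epsilon(\mathcal D_{\omega_i})$ are pairwise incompatible. For $\epsilon_x$ this means that the worlds lie in distinct blocks.

**Theorem 11.**

1. *Every weighted partition operator is a lattice quantifier.*
2. *Every lattice quantifier is laminar or a weighted partition operator.*
3. *Every lattice quantifier that separates four worlds is a weighted partition operator.*

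The number four is optimal.

**Example 12.** Let $\Omega=\{1,2,3\}$ and $v_i:=2\cdot\mathbb 1_{\{i\}}-1$. Since $v_i+v_j\le0$ for $i\ne j$, the set $T:=\{\pm v_1,\pm v_2,\pm v_3\}$ is a lamination. Equality on $T$ gives a quantifier $\epsilon$ for the question "which outcome, if any, is more likely than not?". It separates the three worlds. By Proposition 8 it is not of the form $\epsilon_V$, since $v_1-v_2$ is mixed and is not a multiple of an element of $T$.

Nevertheless, $\epsilon$ is a lattice quantifier. Let $g$ be mixed, say with $g(3)<0$. Only $v_1$, $v_2$ and $-v_3$ can satisfy $v\preceq g$, and $v_1,v_2\le-v_3$. If $g\ge av_1$ and $g\ge bv_2$ with $a,b>0$, then $g\ge-\min(a,b)v_3$. So $\{v\in T: v\preceq g\}$ is empty or has a greatest element. If $g$ belongs to every $\epsilon(\mathcal D_j)$, with the $\mathcal D_j$ coherent, this element belongs to every $\mathcal D_j$. Hence $g\in\epsilon(\bigcap_j\mathcal D_j)$.

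If $\inf\rho>0$, the map $\mathcal D\mapsto\rho\mathcal D$ is an automorphism of $(\Phi,\cdot)$. So no condition expressed through combination alone can remove the weight. Up to these automorphisms, we obtain a characterisation of extraction relative to a partition.

**Corollary 13.** *For a map $\epsilon:\Phi\to\Phi$, the following are equivalent:*

1. *$\epsilon$ is a lattice quantifier that separates four worlds and maps $\Phi^+$ into $\Phi^+$;*
2. *there are a partition $\mathcal P_x$ with at least four blocks and a gamble $\rho$ with $\inf\rho>0$ such that $\epsilon(\mathcal D)=\rho\,\epsilon_x(\rho^{-1}\mathcal D)$ for all $\mathcal D\in\Phi$.*

## 7. Conclusions

In any information algebra built on coherent sets of gambles with their usual combination, each extraction operator is laminar or, up to boundary gambles, linear. Commutation with intersections reduces the linear ones to weighted partitions.

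Two issues are left open. First, we have not listed all the quantifiers that lie between the two bounds in (3), and Proposition 6 shows that there are many. Second, we have considered one question at a time. It remains to determine which families of laminar and linear questions satisfy the Extraction axiom, and which conditional independence relations they realise.

## Appendix A. Proofs

**Proof of Proposition 4.** *Item 1.* By E2, $\epsilon(\mathcal L^+)=\mathcal L^+$. So E3 with $\mathcal D_2=\mathcal L^+$ shows that $\epsilon$ is idempotent. If $\mathcal D_1\subseteq\mathcal D_2$, then E3 gives $\epsilon(\mathcal D_2)=\epsilon(\mathcal D_1)\cdot\epsilon(\mathcal D_2)$, so $\epsilon$ is monotone. It follows that
$$f'\preceq f\lhd g\preceq g'\ \Longrightarrow\ f'\lhd g'.\tag{4}$$
Further,
$$\epsilon(\mathcal D_1)\cdot\mathcal D_2=\mathcal L\iff\mathcal D_1\cdot\epsilon(\mathcal D_2)=\mathcal L,\tag{5}$$
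since by E1–E3 both sides are equivalent to $\epsilon(\mathcal D_1)\cdot\epsilon(\mathcal D_2)=\mathcal L$. Now R1 follows from E2, and R2 from (2) and (5).

Let $\mathcal D$ be coherent and $g\in\epsilon(\mathcal D)$ mixed. By (2) and (5), $\mathcal D\cdot\epsilon(\mathcal C(-g))=\mathcal L$. By (1), some mixed $f\in\mathcal D$ satisfies $-g\lhd-f$, that is, $f\lhd g$. The converse follows from monotonicity. Applying this equivalence to the supported set $\epsilon(\mathcal C(f))$ gives R3.

*Item 2.* Write $\epsilon=\epsilon_\sqsubset$. For coherent $\mathcal D$, R1 gives $\epsilon(\mathcal D)\subseteq\mathcal D$, so $\epsilon(\mathcal D)$ is coherent. The map $\epsilon$ is monotone, and it is idempotent by R3. Hence combinations of fixed points of $\epsilon$ are fixed points.

Next, (5) holds. We may assume that $\mathcal D_1,\mathcal D_2$ are coherent. If $\epsilon(\mathcal D_1)\cdot\mathcal D_2=\mathcal L$, then (1) yields $f\in\mathcal D_1$ and $f\sqsubset g$ with $-g\in\mathcal D_2$. By R2, $-f\in\epsilon(\mathcal D_2)$, as required.

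Put $\mathcal S:=\epsilon(\mathcal D_1)$. Monotonicity gives $\mathcal S\cdot\epsilon(\mathcal D_2)\subseteq\epsilon(\mathcal S\cdot\mathcal D_2)$. Conversely, let $g\in\epsilon(\mathcal S\cdot\mathcal D_2)$ be mixed and put $\mathcal N:=\mathcal C(-g)$. By (2) and (5), $\mathcal S\cdot\epsilon(\mathcal N)\cdot\mathcal D_2=\mathcal L$. As $\mathcal S\cdot\epsilon(\mathcal N)$ is a fixed point, (5) gives $\mathcal S\cdot\epsilon(\mathcal N)\cdot\epsilon(\mathcal D_2)=\mathcal L$. Therefore $\mathcal S\cdot\epsilon(\mathcal D_2)\cdot\mathcal N=\mathcal L$, and $g\in\mathcal S\cdot\epsilon(\mathcal D_2)$ by (2). This proves E3. ∎

**Lemma 14.** *If $\mathcal K$ is a subset of a lamination and its elements are pairwise compatible, then $\mathcal L^+\cup\bigcup_{v\in\mathcal K}\mathcal C(v)$ is coherent.*

**Proof.** It suffices to show that $\mathcal C(v)\cdot\mathcal C(w)=\mathcal C(v)\cup\mathcal C(w)$ for $v,w\in\mathcal K$. As $v,w$ do not cross, $av+bw\ge0$ for some $(a,b)\neq(0,0)$. As they are compatible, $a>0$ or $b>0$. Given $\alpha,\beta\ge0$, take the largest $t\ge0$ with $\alpha-ta\ge0$ and $\beta-tb\ge0$. Then
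$$\alpha v+\beta w\ge(\alpha-ta)v+(\beta-tb)w,$$
and one coefficient on the right vanishes. ∎

**Proof of Proposition 6.** We apply item 2 of Proposition 4.

For item 1, take equality on the mixed gambles of $V$. For coherent $\mathcal D$, the set $\epsilon_\sqsubset(\mathcal D)$ consists of $\mathcal L^+$ and the gambles dominating an element of $\mathcal D\cap V$, so it equals $\mathcal C(\mathcal D\cap V)$. For item 2, closure under sums follows from Lemma 14.

The map $\iota$ comes from the entailment $\inf(g-f)>0$, for which R3 holds with $h=(f+g)/2$. Its union with $\lhd$ is again an entailment. The sets $\iota(\mathcal D)$ and $\iota(\mathcal D)\cup\epsilon(\mathcal D)$ are closed under sums, since $(f+\delta)+g\in\iota(\mathcal D)$ for $f,g\in\mathcal D$ and $\delta>0$. ∎

The proof of Theorem 7 needs five lemmas. The first two concern crossing only. For a finite non-empty $A\subseteq\Omega$, let
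$$\kappa_A(f,g):=\min_{|a|+|b|=1}\ \max_{\omega\in A}\,(af+bg)(\omega).$$
This is a continuous function of the restrictions of $f,g$ to $A$. It is positive exactly when $f,g$ cross on $A$, so crossing on $A$ is an open condition on these restrictions. By compactness of $\{|a|+|b|=1\}$, two gambles that cross do so on some finite set.

**Lemma 15.** *Let $A$ be finite.*

1. *Suppose $f\preceq h\preceq g$ and $f'\preceq h'\preceq g'$. If each of $f,g$ crosses each of $f',g'$ on $A$, then $h,h'$ cross on $A$.*
2. *Let $W$ be spanned by two gambles that cross on $A$, and let $v$ take both signs on $A$. Then the $w\in W$ that cross $v$ on $A$ form a non-empty open subset of $W$.*

**Proof.** According to the sign of $a$, the gamble $ah$ dominates a positive multiple of $af$ or of $ag$. The same holds for $bh'$, with $f'$ and $g'$. This gives item 1.

For item 2, we need only find one $w$. If $v|_A\in W|_A$, take any $w\in W$ that is linearly independent of $v$ on $A$. Otherwise, choose a strictly positive probability $p$ on $A$ with $p(v)=0$, and a non-zero $w\in W$ with $p(w)=0$. Every non-trivial combination of $v,w$ is non-zero on $A$ and has mean zero, so it takes a positive value on $A$. ∎

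**Lemma 16.** *Let $T$ be a set of mixed gambles that contains a crossing pair, and that contains all non-trivial linear combinations of each of its crossing pairs. Then $T$ is the set of mixed gambles of a linear subspace.*

**Proof.** Let $w_1,w_2\in T$ cross and let $W$ be their span. By Lemma 15, every $v\in T$ crosses an element of $W$. So $T$ is closed under non-zero multiples.

We claim that if $v\in T$ and $v'\in v+W$ is mixed, then $v'\in T$. By Lemma 15 there are linearly independent $w,w'\in W$ such that $w$ crosses $v$ and $w'$ crosses $v'$. Write $v'-v=sw-tw'$. Then $h:=v+sw=v'+tw'$ belongs to $T$. The gambles $h,w'\in T$ span the same plane as $v',w'$, so they cross. Hence $v'\in T$.

Now let $v_1,v_2\in T$. For large $N$, the gambles $v_1+Nw_1$ and $v_2+Nw_2$ cross, by openness. They are therefore mixed and, by the claim, belong to $T$. So does their sum, whence $v_1+v_2\in T+W$. Thus $T+W$ is a linear subspace. By the claim, its mixed gambles are those of $T$. ∎

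From now on fix a quantifier $\epsilon$, with entailment $\lhd$. Let $v$ be mixed, $u\ge0$ a gamble and $A$ finite. We say that $v$ *has margin $u$ on $A$* if, for each sign $s=\pm1$ and each $\eta>0$, there is $h\lhd sv$ with
$$|h-sv|\le u+\eta\ \text{ on }\Omega,\qquad|h-sv|\le\eta\ \text{ on }A.$$
We call $v$ *tight* if it has margin $0$, a condition that does not depend on $A$. We call $v$ *exact* if $v\lhd v$, that is, if $\mathcal C(v)$ is supported.

**Lemma 17.** *Let $v_1,v_2$ cross on $A$ and let $(a_1,a_2)\ne(0,0)$. If $v_1,v_2$ have margins $u_1,u_2$ on $A$, then $a_1v_1+a_2v_2$ has margin $|a_1|u_1+|a_2|u_2$ on $A$. If $v_1,v_2$ are exact, so is $a_1v_1+a_2v_2$.*

**Proof.** Multiplication by $a\ne0$ multiplies margins by $|a|$ and preserves exactness. So it suffices to treat $v:=v_1+v_2$, and only the sign $s=1$.

Choose $f_i\lhd v_i$ as in the definition of margin, with $\eta$ so small that $\kappa_A(f_1,f_2)\ge\kappa_A(v_1,v_2)/2$. Then $\mathcal D:=\mathcal C(\{f_1,f_2\})$ is coherent, and $\epsilon(\mathcal D)$ contains $v_1$, $v_2$ and hence $v$. By Proposition 4, $f\lhd v$ for some mixed $f\in\mathcal D$.

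This $f$ dominates a gamble $h=\alpha_1f_1+\alpha_2f_2$, where $\alpha_1,\alpha_2\ge0$ are not both zero. The gamble $h$ is mixed, and $h\lhd v$ by (4). By R1 we can rescale $h$ so that $h\le v$. On $A$ we then have
$$(\alpha_1-1)f_1+(\alpha_2-1)f_2\le(v_1-f_1)+(v_2-f_2)\le2\eta.$$
Therefore $|\alpha_1-1|+|\alpha_2-1|\le4\eta/\kappa_A(v_1,v_2)$. Since $\|f_i\|\le\|v_i\|+\|u_i\|+\eta$, it follows that
$$|h-v|\le|f_1-v_1|+|f_2-v_2|+O(\eta)$$
uniformly on $\Omega$, as $\eta\to0$. This proves the first statement. For the second, take $f_i=v_i$ and $\eta=0$, which gives $h=v$. ∎

A *track* is a pointwise non-decreasing family $(f_t)_{t\in[0,1]}$ of mixed gambles with the following property: for every finite $A$ and all $s<s'$, there is $t\in(s,s')$ such that $f_t$ has margin $f_{s'}-f_s$ on $A$. A constant family whose value is tight is a track. So is the reparametrised restriction of a track to a non-degenerate closed subinterval.

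The next construction is adapted from the proof of Urysohn's lemma.

**Lemma 18.** *If $f\lhd g$, there is a track such that $f_0=f$, $f_1$ is a positive multiple of $g$, and $f_s\lhd f_t$ whenever $s<t$.*

**Proof.** By R1 and (4), $\lhd$ is transitive. So R3 provides gambles $h_r$, for dyadic $r\in[0,1]$, with $h_0=f$, $h_1=g$ and $h_r\lhd h_{r'}$ for $r<r'$.

By R1, for each $n$ there are numbers $\lambda^n_r>0$, $r\in2^{-n}\mathbb Z\cap[0,1]$, such that $\lambda_0^n=1$ and $\lambda_r^nh_r$ is non-decreasing in $r$. Evaluate $f\le\lambda^n_rh_r$ at a point where $f>0$ and at a point where $h_r<0$. This confines $\lambda^n_r$ to a compact subinterval of $(0,\infty)$ that does not depend on $n$. A diagonal subsequence therefore gives $\lambda_r>0$ with $\lambda_0=1$ and $\lambda_rh_r$ non-decreasing over all dyadic $r$.

Put $f_t:=\sup_{r\le t}\lambda_rh_r$, pointwise. These gambles lie between $f$ and $\lambda_1g$, so they are mixed. For $s<t$, choose dyadic $s<r<r'<t$. Then (4) gives $f_s\lhd f_t$.

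Given $A$ and $s<s'$, choose a continuity point $t\in(s,s')$ of the monotone map $t\mapsto f_t|_A$. The relations $f_r\lhd f_t$ for $r\uparrow t$, and $-f_r\lhd-f_t$ for $r\downarrow t$, show that $f_t$ has margin $f_{s'}-f_s$ on $A$. ∎

If $\Omega$ is infinite, a track may be discontinuous in norm at every point. Averaging removes this obstacle.

**Lemma 19.** *Let $(f_t)$ and $(w_t)$ be tracks such that each of $f_0,f_1$ crosses each of $w_0,w_1$. Then there is a tight $v$ with $f_0\le v\le f_1$.*

**Proof.** Choose a finite $A$ on which the four pairs cross. By Lemma 15 and compactness, there is $c>0$ with $\kappa_A(h,h')\ge c$ whenever $f_0\le h\le f_1$ and $w_0\le h'\le w_1$. Put $d:=\|f_1-f_0\|$, fix $N>d/c$, and let $K:=d+2N\|w_1-w_0\|$.

Divide $[0,1]$ into $3n$ consecutive intervals $I_1,\dots,I_{3n}$ of equal length. Let $u_i$ and $u_i'$ be the increments of $(f_t)$ and $(w_t)$ over $I_i$. Choose members $g_i$ of $(f_t)$ and $z_i$ of $(w_t)$, with parameters in $I_i$, that have margins $u_i$ and $u'_i$ on $A$.

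*Claim.* For every non-empty set $J$ of indices, $S_J:=\sum_{i\in J}g_i$ has margin $\sum_{i\in J}(u_i+2Nu_i')$ on $A$. In particular, it has the constant margin $K$.

We use induction on $k:=|J|$, the case $k=1$ being clear. For $i\notin J$, write
$$S_J+g_i=(S_J+Nz_i)+(g_i-Nz_i).$$
Both $\bar g:=S_J/k$ and $g_i$ lie between $f_0$ and $f_1$, so each of them crosses $z_i$ on $A$. Thus Lemma 17 applies to each bracket. A third application completes the induction, provided the two brackets cross on $A$. To check this, let $(a,b)\ne(0,0)$ and consider
$$F:=a(S_J+Nz_i)+b(g_i-Nz_i)=ak\bar g+bg_i+(a-b)Nz_i.$$

- If $ab\ge0$, then $ak\bar g+bg_i=(ak+b)h$ with $ak+b\ne0$ and $f_0\le h\le f_1$. So $\max_AF>0$.
- If $ab<0$, write $F=(ak+b)\bar g+(a-b)Nz_i+b(g_i-\bar g)$. Then $\max_AF\ge cN|a-b|-|b|d>0$.

This proves the claim.

Now define, pointwise,
$$v:=3\int_{1/3}^{2/3}f_t\,dt,\qquad \underline v_n:=\frac1n\sum_{i=n}^{2n-1}g_i,\qquad\overline v_n:=\frac1n\sum_{i=n+2}^{2n+1}g_i.$$
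By monotonicity, $f_0\le\underline v_n\le v\le\overline v_n\le f_1$ and $\|\overline v_n-\underline v_n\|\le2d/n$. By the claim, there are $h\lhd\underline v_n$ and $h'\lhd-\overline v_n$ within distance $(K+1)/n$ of $\underline v_n$ and $-\overline v_n$, respectively. By (4), $h\lhd v$ and $h'\lhd-v$. Both $\|h-v\|$ and $\|h'+v\|$ are at most $(K+1+2d)/n$. As $n$ is arbitrary, $v$ is tight. ∎

**Proof of Theorem 7.** *1 implies 3.* Call a mixed gamble $v$ a *wall* if, for every finite $A$ and every $\eta>0$, there are $f\lhd g$ that are both within $\eta$ of $v$ on $A$. Let $T$ be the set of walls. By R2, $T=-T$.

Whenever $f\lhd g$, there is a wall $v$ with $f\preceq v\preceq g$. Indeed, take the track of Lemma 18 and $v:=\sup_{t<1}f_t$. By R3 and (4), we can therefore even find walls $v,w$ with $f\lhd v\lhd w\lhd g$. So the restriction $\sqsubset$ of $\lhd$ to $T$ is an entailment, and $\epsilon=\epsilon_\sqsubset$ by Proposition 4. Since $\epsilon$ is not laminar, two walls cross.

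These two walls cross on a finite set. By openness there are $f\lhd g$ and $f'\lhd g'$ such that each of $f,g$ crosses each of $f',g'$. Apply Lemma 18 to both pairs, and then Lemma 19 in both orders. This gives tight gambles $v,v'$ with $f\preceq v\preceq g$ and $f'\preceq v'\preceq g'$. They cross, by Lemma 15. Let $W$ be their span. By Lemmas 17 and 16, the tight gambles are exactly the mixed gambles of a linear subspace $V\supseteq W$.

Now let $f\lhd g$ be arbitrary, with a track $(f_t)$ as in Lemma 18. Choose a finite $A$ on which $v,v'$ cross, and which contains a point where $f_0>0$ and a point where $f_1<0$. Every $f_t$ takes both signs on $A$. Let $\tau\in(0,1)$ be a continuity point of $t\mapsto f_t|_A$. By Lemma 15, some $w\in W$ crosses $f_\tau$ on $A$. Hence $w$ crosses $f_s$ and $f_{s'}$ for some $s<\tau<s'$. Apply Lemma 19 to $(f_t)_{t\in[s,s']}$ and the constant track $w$. We obtain a mixed $h\in V$ with $f\preceq h\preceq g$. By Proposition 4, this proves $\epsilon(\mathcal D)\subseteq\epsilon_V(\mathcal D)$.

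For the other inclusion, let $\mathcal D$ be coherent, $g\in\epsilon_V(\mathcal D)$ mixed and $\delta>0$. Then $g\ge z$ for some mixed $z\in\mathcal D\cap V$. As $z$ is tight, there is $h\lhd-z$ with $\|h+z\|\le\delta$. Thus $z\lhd-h\le g+\delta$, and $g+\delta\in\epsilon(\mathcal D)$.

*3 implies 2.* Let $v_1,v_2\in V$ cross and put $v_3:=-v_1-v_2$. For small $\delta>0$ the gambles $v_i-\delta$ cross pairwise. So the supported sets $\mathcal S_i:=\epsilon(\mathcal C(v_i-\delta))$ are pairwise compatible. By (3), $-v_i\lhd-v_i+\delta$, and then $v_i\in\mathcal S_i$ by R2. Since $v_1+v_2+v_3=0$, the three sets are not jointly compatible.

*2 implies 1.* Suppose $\epsilon$ is laminar, with lamination $T$. Every coherent supported set $\mathcal S$ equals $\mathcal C(\mathcal S\cap T)$. If $\mathcal S_1,\mathcal S_2,\mathcal S_3$ are supported and pairwise compatible, Lemma 14 applied to $T\cap\bigcup_i\mathcal S_i$ gives a coherent set that includes all three. ∎

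**Proof of Proposition 8.** Sufficiency follows from Proposition 6. Suppose the map is a quantifier. Every element of $\mathcal K$ is exact. Conversely, let $v$ be exact. Then $v\ge\sum_jk_j$ for finitely many $k_j\in\mathcal K$ with $k_j\ge\mu_jv$ and $\mu_j>0$. As $v$ is mixed, this forces $\sum_j\mu_j=1$, and then $k_j=\mu_jv$. Hence $v\in\mathcal K$.

So $\mathcal K$ is the set of exact gambles, and $\mathcal K=-\mathcal K$ by R2. If $\mathcal K$ is not a lamination, Lemmas 17 and 16 apply. ∎

**Proof of Theorem 9.** Suppose first that $V$ contains $\rho$ with $\inf\rho>0$. We may assume $\rho\le1$. Let $\mathcal D$ be strictly desirable and $g\in\epsilon_V(\mathcal D)$ mixed. Then $g\ge v$ for a mixed $v\in\mathcal D\cap V$, and $v-\delta\in\mathcal D$ for some $\delta>0$. Therefore $g-\delta\inf\rho\ge v-\delta\rho\in\mathcal D\cap V$. So $\epsilon_V$ maps $\Phi^+$ into itself, which proves the converse statement.

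Now let $e$ be a quantifier on $\Phi^+$ and put $\epsilon:=e\circ\iota$. This map extends $e$ and satisfies E1 and E2. Using E3 for $\iota$ and then for $e$, we get
$$\epsilon(\epsilon(\mathcal D_1)\cdot\mathcal D_2)=e(\epsilon(\mathcal D_1)\cdot\iota(\mathcal D_2))=\epsilon(\mathcal D_1)\cdot\epsilon(\mathcal D_2).$$
So $\epsilon$ is a quantifier. If it is not laminar, take $V$ from Theorem 7.

Choose a mixed $v\in V$ and let $\mathcal D:=\iota(\mathcal C(v))$. By (3), the set $\epsilon(\mathcal D)=\epsilon(\mathcal C(v))$ contains $v+\delta$, which is mixed for small $\delta>0$. By (3) again, $\mathcal D\cap V$ must contain a mixed gamble $v'$. Then $v'\ge\lambda v+\delta'$ for some $\lambda\ge0$ and $\delta'>0$. So $v'-\lambda v\in V$ has strictly positive infimum. By the first paragraph, the two bounds in (3) coincide on $\Phi^+$. ∎

**Proof of Theorem 11.** *Item 1.* We follow the argument of Casanova, Kohlas and Zaffalon (2021) for the unweighted case. The space $V=\mathcal L_{x,\rho}$ contains the pointwise supremum of each of its non-empty subsets that is bounded above. Suppose a mixed $g$ lies in $\epsilon_V(\mathcal D_j)$ for all $j$, where we may take the $\mathcal D_j$ coherent. Choose $v_j\in\mathcal D_j\cap V$ with $v_j\le g$. Then $\sup_jv_j$ is dominated by $g$ and belongs to $V\cap\bigcap_j\mathcal D_j$. The reverse inclusion holds by monotonicity.

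For items 2 and 3, let $\epsilon$ be a lattice quantifier. We proceed in four steps.

*Step 1: greatest exact minorants.* Let $g$ be such that $f\lhd g$ for some $f$. Let $\mathcal D^g$ be the intersection of all coherent $\mathcal D$ with $g\in\epsilon(\mathcal D)$. Then $g\in\epsilon(\mathcal D^g)$, so there is $g_*\in\mathcal D^g$ with $g_*\lhd g$. We scale it so that $g_*\le g$.

The supported set $\epsilon(\mathcal C(g_*))$ contains $g$, so it includes $\mathcal D^g$. Hence $g_*$ is exact. Moreover, $f\lhd g$ implies $\mathcal D^g\subseteq\mathcal C(f)$, so that
$$f\lhd g\ \Longrightarrow\ f\preceq g_*\le g.\tag{6}$$
In particular, if $v$ is exact, $g$ is mixed and $v\le g$, then $g_*$ is defined and $v\preceq g_*$.

By (6) and Proposition 4, $\epsilon(\mathcal D)=\mathcal C(\mathcal D\cap\mathcal K)$ for coherent $\mathcal D$, where $\mathcal K$ is the set of exact gambles. If no two exact gambles cross, $\epsilon$ is laminar. Otherwise, by Proposition 8, $\epsilon=\epsilon_V$, where $\dim V\ge2$ and the mixed gambles of $V$ are the exact ones. We show that separating four worlds forces the second case, and that in the second case $V=\mathcal L_{x,\rho}$.

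*Step 2: four worlds give a crossing pair.* Suppose $\epsilon$ separates $\omega_1,\dots,\omega_4$. By (1) and (6), for $i\ne j$ there is an exact $v_{ij}$ with $v_{ij}(\omega_i)>0>v_{ij}(\omega_j)$.

If exact gambles $v,v'$ are both negative at some world, put $v\sqcup v':=\max(v,v')_*$. This gamble is exact. It is positive wherever $v$ or $v'$ is positive, and negative wherever both are negative. Hence
$$\bigl(-(v_{13}\sqcup v_{23})\bigr)\sqcup\bigl(-(v_{14}\sqcup v_{24})\bigr)$$
is exact and has signs $(-,-,+,+)$ on the four worlds. Exchanging $\omega_2$ and $\omega_3$ gives an exact gamble with signs $(-,+,-,+)$. All four pairs of signs occur, so these two gambles cross.

*Step 3: $V$ is closed under bounded pointwise suprema.* Let the gamble $g$ be the pointwise supremum of a non-empty subset of $V$. Adding a large multiple of a mixed element of $V$, we may assume that $g$ is mixed. Put $B:=\{v\in V: v\le g\}$.

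Let $p,q$ denote finite non-negative combinations of the evaluation functionals $\pi_\omega:f\mapsto f(\omega)$. Define $s(p):=\sup_{v\in B}p(v)$. This function is finite and subadditive, and $s(\pi_\omega)=g(\omega)$. We claim that
$$s(p+q)=s(p)+s(q)\quad\text{if }p|_V\text{ and }q|_V\text{ are linearly independent}.\tag{7}$$

Suppose not. By independence there is $z\in V$ with
$$p(z)<s(p),\qquad q(z)<s(q),\qquad(p+q)(z)>s(p+q).$$
Choose $v,v'\in B$ with $p(v-z)>0$ and $q(v'-z)>0$. The functional $p+q$ is negative on $v-z$ and on $v'-z$. So both gambles are mixed, and hence exact. The gamble $g-z$ dominates them, and it is mixed because $z\notin B$. By Step 1, $h:=(g-z)_*$ satisfies $p(h)>0$ and $q(h)>0$. But $z+h\in B$, so $s(p+q)>(p+q)(z)$. This contradiction proves (7).

Every element of $B$ is either non-positive or mixed, and some element is mixed. So $g_*$ is defined, belongs to $B$, and every $v\in B$ satisfies $v\le\lambda g_*$ for some $\lambda\ge0$. Therefore $s(p)\ge p(g_*)$ for all $p$, and $s(p)=0$ whenever $p(g_*)=0$.

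Fix $\omega$. If $g_*(\omega)=0$, it follows that $g(\omega)=0$. Otherwise choose $q$ with $q(g_*)=-g_*(\omega)$ and with $q|_V$ independent of $\pi_\omega|_V$. To obtain it, take the evaluation at a world where $g_*$ has the opposite sign. If necessary, add a small positive multiple of an evaluation that is independent of $\pi_\omega$ on $V$, which exists because $\dim V\ge2$. Then rescale. By (7),
$$0=s(\pi_\omega+q)=g(\omega)+s(q)\ge g(\omega)-g_*(\omega)\ge0.$$
Hence $g=g_*\in V$.

*Step 4: the partition.* This is the usual description of such sublattices. By Step 3, $V$ is also closed under bounded pointwise infima, positive parts and absolute values. Put $\omega\equiv_x\omega'$ if $\pi_{\omega'}|_V$ is a positive multiple of $\pi_\omega|_V$. For each block $E$ on which $V$ does not vanish, pick $\omega\in E$ and define
$$e_E:=\inf\{v\in V: v\ge0,\ v(\omega)=1\}\in V.$$
This gamble is positive on $E$. If $\omega'\notin E$, some $v\in V$ has $v(\omega)=1$ and $v(\omega')\le0$. Its positive part shows that $e_E(\omega')=0$.

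Let $\rho:=\sum_Ee_E/\|e_E\|$. On each such block $E$, every $v\in V$ is a multiple of $e_E$, so $V\subseteq\mathcal L_{x,\rho}$. Conversely, a non-negative $f\in\mathcal L_{x,\rho}$ is the supremum of the gambles $f\mathbb 1_E\in V$, so $f\in V$. Every element of $\mathcal L_{x,\rho}$ is a difference of two non-negative ones. Hence $V=\mathcal L_{x,\rho}$. ∎

**Proof of Corollary 13.** If $\inf\rho>0$, then $\mathcal L_{x,\rho}=\rho\mathcal L_x$ and $\epsilon_{x,\rho}(\mathcal D)=\rho\,\epsilon_x(\rho^{-1}\mathcal D)$. Since $\rho\mathcal D_\omega=\mathcal D_\omega$, this operator separates the same worlds as $\epsilon_x$. So 2 implies 1, by Theorems 11 and 9.

Assume 1. By Theorem 11, $\epsilon=\epsilon_V$ with $V=\mathcal L_{x,\rho_0}$. As $\epsilon$ separates some worlds, there are $\omega$ and a mixed $v\in V\cap\mathcal D_\omega$. The set $\mathcal D_\omega$ is strictly desirable, and hence so is $\epsilon_V(\mathcal D_\omega)$. Therefore $v-\delta\ge v'$ for some $\delta>0$ and $v'\in V$.

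The gamble $\rho:=v-v'\in V$ has strictly positive infimum. It equals $\rho_0\varphi$ with $\varphi>0$ constant on blocks, so $V=\mathcal L_{x,\rho}$. The first paragraph now gives 2. ∎
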